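# Stripes Are Optimal: The Exact Trade-off between Interference and Correlation in Spatial Experimental Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a spatial experiment, interference favors giving nearby locations the same treatment, and correlated noise favors giving them different ones. We determine the optimal compromise. In the plane, for every interference radius and every covariance with a Stieltjes spectral density, no assignment is more informative than parallel stripes. This class contains conditional autoregressions, power laws, nugget effects and all their sums. Under full-neighborhood exposure, we obtain the asymptotic minimax mean squared error, with its exact constant, over all adaptive designs and all estimators. Rotating stripes attain it, with the global design as the limit of infinite width. The search over partitions thus reduces to choosing one width, and cluster randomization can lose an unbounded factor. For autoregressive noise on hexagonal and square grids, we also prove an exact finite-sample result.

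## 1. Introduction

**Background.** An experimenter wants to estimate the effect of deploying a policy across a whole city. Two features of space work against each other. Because of **interference**, an outcome reflects full deployment only when its surroundings share its treatment, so every treatment boundary wastes data. Because of **correlation**, comparisons between nearby locations are the most precise, so boundaries are also useful.

Zhu et al. (2025) exhibited this conflict through a decomposition of the mean squared error (MSE) of a doubly robust (DR) estimator. They proposed a graph cut algorithm for a surrogate of that MSE over cluster-randomized designs. This leaves open what the best experiment is, and how accurate it can be.

**Example 1: Ridesharing.** A subsidy draws drivers from nearby areas, while demand shocks affect whole districts. The platform can redraw its treatment map every day.

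**Example 2: Field trials.** A spray drifts a short distance, while soil fertility is correlated at all scales (Whittle, 1962; McCullagh & Clifford, 2006).

**Contributions.** We solve the design problem for a broad class of planar covariances.

- **Optimal geometry.** No treatment map carries more information per unit area than the best parallel stripes (Theorem 1). The result is exact at every strength of interference and correlation.
- **Optimal accuracy.** We find the sharp minimax constant over all designs and estimators (Theorem 2). The same constant bounds the DR estimator under every design, with all boundary terms included (Corollary 1).
- **A phase transition.** For autoregressive noise with a nugget, we give a necessary and sufficient condition for the global design to be optimal (Proposition 1).
- **Grids.** In the discrete model of Zhu et al., on hexagonal and square grids with autoregressive noise, either the global design or a six-day stripe schedule is exactly minimax (Theorem 3).

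### 1.1 Related works

**Experimental design under interference.** Cluster randomization is the standard approach (Ugander et al., 2013). Leung (2022) obtains rate-optimal spatial clusters. Viviano et al. (2023) and Thiyageswaran et al. (2026) optimize worst-case error bounds, and Yang et al. (2024) derive the DR variance used by Zhu et al. Kandiros et al. (2026) and Karwa & Airoldi (2026) study minimax rates over designs and estimators for worst-case potential outcomes. We fix the covariance and ask for the exact constant and the optimal shape. Exact optimal designs on a line are known in other models (Kiefer & Wynn, 1984; Bojinov et al., 2023).

**Pattern formation.** The two-cluster objective of Zhu et al. is an Ising energy with short-range attraction and long-range repulsion. Stripes minimize several such energies (Giuliani & Seiringer, 2016; Daneri & Runa, 2019). Closest to our result is Reggiani (2026), who treats the isotropic Ohta–Kawasaki and Yukawa energies; see also arXiv:2612.39434. In those problems the field is binary and interfaces are charged by their perimeter. Here the estimator's weights are arbitrary real functions, and the two treatments are separated by a hard gap of fixed width. Our objective is a condenser capacity, which is nonlinear in the covariance.

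**Techniques.** The duality between weights and least favorable signals goes back to Elfving (1952). Test functions of the distance to a boundary follow Payne & Weinberger (1961). We use the length inequality for parallel curves of Fiala (1941) and Hartman (1964), and the standard device of gluing by maxima and minima.

## 2. Preliminaries

**Spatial A/B testing.** The city is the torus $\mathbb T=\mathbb R^2/(\ell\mathbb Z)^2$. An *assignment* is a Borel map $a:\mathbb T\to\{0,1\}$. Fix an interference radius $r>0$. The *exposed sets* are
$$E_+(a)=\{x:a=1\text{ a.e. on }B(x,r)\},\qquad E_-(a)=\{x:a=0\text{ a.e. on }B(x,r)\}.$$
They are closed and at least $2r$ apart.

On day $n=1,\dots,N$ we choose $A_n$ and observe $Y_n=g(A_n,\cdot)+e_n$. The function $g$ is unknown, and $|g|\le G$ for a fixed $G>0$. The target is
$$\mathrm{ATE}=\int_{\mathbb T}[g(\mathbf 1,x)-g(\mathbf 0,x)]\,dx .$$

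**Assumption 1 (Full-neighborhood exposure).** $g(a,x)=g(\mathbf 1,x)$ on $E_+(a)$, and $g(a,x)=g(\mathbf 0,x)$ on $E_-(a)$.

This is the exposure condition of Ugander et al. (2013). It says nothing about unexposed locations.

The noise fields $e_n$ are independent, centered and Gaussian, and are observed through test functions. With normalized Fourier coefficients $\hat\varphi$,
$$\operatorname{Var}\int\varphi\, e_n=\int\varphi\,\Sigma\varphi=|\mathbb T|\sum_\xi f(|\xi|^2)|\hat\varphi(\xi)|^2 .$$
If $f(0)=\infty$, only test functions of mean zero are observed.

**Assumption 2 (Stieltjes spectrum).** For some $\sigma\ge0$ and some measure $\mu$ on $[0,\infty)$,
$$f(z)=\sigma^2+\int\frac{\mu(d\lambda)}{z+\lambda}\in(0,\infty)\qquad\text{for all }z>0 .$$

The class is closed under sums, and it includes:

- $\sigma^2+1/(z+\kappa^2)$, the continuum conditional autoregression with a nugget;
- its limit $\kappa=0$, the de Wijs process plus white noise, which is the continuum form of the model of Besag et al. (1991);
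- $(z+\kappa^2)^{-s}$ for $0<s\le1$ and $\kappa\ge0$, and hence every power-law covariance $|x|^{-\alpha}$ with $0<\alpha<2$.

**Design and estimation.** A design may be randomized and may depend on all past data. To avoid measurability questions, it draws from an arbitrary countable family of assignments. An estimator is any function of the data. Define
$$\mathcal R_N=\inf_{\text{design, estimator}}\ \sup_g\ \mathbb E(\widehat{\mathrm{ATE}}-\mathrm{ATE})^2 .$$
Experiments that divide the city into regions and record regional totals are special cases.

## 3. Optimality of Stripes

### 3.1 The information in an assignment

Put $\psi=1/f$ and $\psi_0=\psi(0)$. For a periodic function $h$, let $\mathcal E(h)=\sum_\xi\psi(|\xi|^2)|\hat h(\xi)|^2$. Define
$$I(a)=\inf\{\mathcal E(h):\ h=\pm1\text{ a.e. on }E_\pm(a)\}.$$
This is the Fisher information, per unit area, in the signal that is hardest to detect under $a$. Interference enters through the constraints, and correlation through $\mathcal E$.

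A constant assignment has information $\psi_0$. For $w>r$, the *stripes of half-width $w$* treat the set $\{x_1\bmod 4w\in(0,2w)\}$. Their information is the value of a one-dimensional problem:
$$I_w=\min\{\mathcal E(h):\ h(t+2w)=-h(t),\ \ h=1\text{ on }(r,2w-r)\}.\tag{1}$$
Put $I_*=\sup_{w>r}I_w$. Since $\psi$ is nondecreasing, Parseval's identity gives
$$I_w\ge(1-r/w)\,\psi(\pi^2/4w^2).\tag{2}$$
In particular $I_*\ge\psi_0$, so the supremum accounts for the global design.

**Theorem 1.** *Under Assumption 2, for every $\ell$, every $r$ and every assignment $a$,*
$$I(a)\le I_* .$$
*More precisely, there is a function $h_a$ with $|h_a|\le1$, $h_a=\pm1$ on $E_\pm(a)$ and $\mathcal E(h_a)\le I_*$.*

The proof wraps the optimal stripe profile around the treatment boundaries. Along a gently curved boundary, the area gained on one side cancels the area lost on the other. The cancellation fails for small islands and for boundaries closer than $2r$. We handle islands by superposing a second, shifted copy of the profile. We handle nearby boundaries by tracking the Euler characteristic of the parallel sets.

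### 3.2 The minimax mean squared error

**Theorem 2.** *Under Assumptions 1 and 2, for every $\ell$ and $N$,*
$$\mathcal R_N\ge\frac{4|\mathbb T|}{NI_*+\pi^2/(G^2|\mathbb T|)} .$$
*If $w>r$ and $\ell/4w$ is an integer, rotating stripes give $\limsup_N N\mathcal R_N\le4|\mathbb T|/I_w$. Consequently,*
$$\lim_{\ell\to\infty}\ \limsup_{N\to\infty}\left|\frac{N\mathcal R_N}{|\mathbb T|}-\frac4{I_*}\right|=0 .$$

The noise term of the importance sampling and DR estimators is $N^{-1}\sum_n\int\omega_ne_n$, where $\omega_n$ is the signed inverse-probability weight. The next bound covers them under every design. It does not use Gaussianity.

**Corollary 1.** *Under Assumption 2, let $A$ be a random assignment and $\omega\in L^2(\mathbb T)$ a random weight with $\mathbb E\int|\omega|<\infty$. Suppose $\omega$ vanishes off $E_+(A)\cup E_-(A)$, and $\mathbb E[\omega(x)\mathbb 1\{x\in E_\pm(A)\}]=\pm1$ for a.e. $x$. Then $\mathbb E\int\omega\,\Sigma\omega\ge4|\mathbb T|/I_*$.*

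### 3.3 Rotating stripes: the detailed algorithm

> **Algorithm 1.**
> 1. Choose $w$ to maximize $I_w$, or nearly so, with $\ell/4w$ an integer.
> 2. Choose a smooth $\omega$ with $\omega(t+2w)=-\omega(t)$, supported inside the exposed intervals, with $\int_r^{2w-r}\omega=2w$. Among these, nearly minimize the mean of $\omega\,\Sigma\omega$.
> 3. On day $n$, use the stripes shifted by $\theta_n=4wn/N$.
> 4. Return $\widehat{\mathrm{ATE}}=\frac2N\sum_n\int\omega(x_1-\theta_n)Y_n(x)\,dx$.

Both optimizations involve one spatial dimension, and no outcome model is fitted. If $I_*=\psi_0$, one can instead alternate the two constant assignments and take a difference of means. For even $N$ this has MSE $4|\mathbb T|/(N\psi_0)$.

## 4. Examples

**Autoregression with a nugget.**

**Proposition 1.** *Let $f(z)=\sigma^2+1/(z+\kappa^2)$, $k=(\kappa^2+\sigma^{-2})^{1/2}$ and $\nu=\kappa/k$. Then*
$$wI_w=(1-\nu^2)\kappa^2(w-r)+\frac{(1-\nu^2)^2}{k^{-1}\coth k(w-r)+\kappa^{-1}\tanh\kappa r},$$
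*where $\sigma=0$ and $\kappa=0$ are read as limits. The global design is optimal if and only if*
$$\kappa r(\nu+\tanh\kappa r)\ge1-\nu^2 .$$

Without a nugget, the minimax constant is $4\min\{\kappa^{-2},\ r\kappa^{-1}\tanh\kappa r\}$. The global design is optimal when the interference radius exceeds about $1.2$ correlation lengths $1/\kappa$. Below that threshold, the optimum jumps to the narrowest stripes, $w\downarrow r$.

**Proposition 2.** *Let $f(z)=1/(z+\kappa^2)$ and $\ell\ge4r$. For every finite partition into clusters, randomized by independent fair coins, the DR variance is at least $(2-o(1))\log(1/\kappa r)$ times $4|\mathbb T|/(NI_*)$ as $\kappa r\to0$.*

**Hexagonal and square grids.** Take $R=n^2$ regions indexed by $\mathbb Z_n^2$, where $6\mid n$. On the square grid, neighbors differ by $\pm(1,0)$ or $\pm(0,1)$. On the hexagonal grid they may also differ by $\pm(1,-1)$.

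Following Zhu et al., but without covariates, let $Y_i=g_i(A)+e_i$. Each $g_i$ is an arbitrary real function of the treatments of $i$ and its neighbors. This assumption is stronger than Assumption 1, because it also constrains unexposed regions. Let the noise be Gaussian with precision matrix $Q=\lambda I+L/2$, where $L$ is the graph Laplacian and $\lambda>0$.

**Theorem 3.** *On either grid, if $6\mid N$, the minimax MSE for $\sum_i[g_i(\mathbf 1)-g_i(\mathbf 0)]$ over all adaptive designs and all estimators equals*
$$\frac{4R}{N\max\{\lambda,J\}},\qquad J=\frac{(\lambda+1)(\lambda+4)}{3(\lambda+3)} .$$
*For $\lambda\ge\sqrt3-1$, the global design attains it. For $\lambda\le\sqrt3-1$, it is attained by treating $\{i:\ i_1+i_2+t\bmod6\in\{0,1,2\}\}$ on day $t$ and differencing the exposed outcomes.*

## A. Proofs

### A.1 Proof of Theorem 1

#### Step 1: Reduction to a local energy

The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling et al., 2012, Theorems 6.2 and 7.3). That is, for some $b\ge0$ and some measure $\tau$,
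$$\psi(z)=\psi_0+bz+\int_{(0,\infty)}\frac z{z+\lambda}\,\tau(d\lambda).$$
In particular $\psi(\theta z)\le\theta\psi(z)$ for $\theta\ge1$.

Call $\psi$ *finite* if $\psi(z)=\psi_0+\sum_jc_jz/(z+\kappa_j^2)$, with a nonempty finite sum and $c_j,\kappa_j>0$. For such $\psi$ and a vector $U=(U_j)$ of functions, put
$$\mathcal L(h,U)=\psi_0h^2+\sum_jc_j\big[(h-U_j)^2+\kappa_j^{-2}|\nabla U_j|^2\big].$$
Minimizing one frequency at a time shows that $\mathcal E(h)$ is the minimum, over periodic $U$, of the mean of $\mathcal L(h,U)$. Write $\langle X,Y\rangle=\sum_jc_j\kappa_j^{-2}X_jY_j$, with norm $\|\cdot\|$.

**Proposition 3.** *Let $\psi$ be finite with $I_*>\psi_0$. Let $E_\pm\subset\mathbb R^2$ be closed $\ell\mathbb Z^2$-periodic sets at distance greater than $2r$. Then some periodic $h$ satisfies $|h|\le1$, $h=\pm1$ on $E_\pm$ and $\mathcal E(h)\le I_*$.*

We first deduce the theorem. The set of $h$ with $|h|\le1$ and $h=\pm1$ a.e. on $E_\pm(a)$ is weakly compact in $L^2$. Fourier coefficients converge along weakly convergent sequences, so Fatou's lemma passes energy bounds to limits. A change on a null set makes the constraints hold everywhere.

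If $\psi$ is constant, take $h=\mathbb 1_{E_+}-\mathbb 1_{E_-}$.

If $\psi$ is finite, write $I_*(s)$ for the value at radius $s$. Inclusion of constraints and rescaling give
$$I_*(s')\le I_*(s)\le(s'/s)^2I_*(s')\qquad(s<s').$$
So $I_*(\cdot)$ is continuous. By (2), it exceeds $\psi_0$ for small $s$. For each $\varepsilon>0$, there is therefore an $r'<r$ with $\psi_0<I_*(r')\le I_*(r)+\varepsilon$. Apply Proposition 3 at radius $r'$ and let $\varepsilon\to0$.

Any other $\psi$ is a pointwise limit of finite functions $\psi^{(n)}\le\psi$. To build them, truncate $\tau$, round $\lambda$ upward, and replace $bz$ by $bnz/(z+n)$. Their stripe values are at most $I_*$, and a weak limit finishes the deduction.

Steps 2–6 prove Proposition 3.

#### Step 2: The optimal stripe profile

By symmetry and convexity,
$$M(w):=wI_w=\min\Big\{\int_0^w\mathcal L(h,U)\,dt:\ U(0)=0,\ h=1\text{ on }[r,w]\Big\}.$$
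The minimizer is unique. The function $M$ is smooth, since rescaling $[r,w]$ to a fixed interval gives a coercive quadratic problem that depends smoothly on $w$.

The choice $U=0$, $h=\mathbb 1_{[r,w]}$ gives $M(w)=O(w-r)$. The choice $h=U_j=\min(t/r,1)$ gives $M(w)\le\psi_0w+O(1)$. Since $I_*>\psi_0$, some $w\in(r,\infty)$ attains $I_*$. Fix this $w$.

Extend its minimizer $(H,V)$ to odd functions on $\mathbb R$ that are constant on $[w,\infty)$. Put
$$\bar V=V(w),\qquad q=\mathcal L(H,V)-I_*,\qquad P(t)=\int_t^\infty q .$$

**Lemma 1.**

*(a) $H$ and each $V_j$ are nondecreasing, with values in $[-1,1]$. On $(-w,w)$ we have $V_j''=\kappa_j^2(V_j-H)$. On $[r,w]$ we have $V_j=1-d_j\cosh\kappa_j(w-t)$, where $d_j=1-\bar V_j\ge0$.*

*(b) Wherever $h=\pm1$ and $|U_j|\le\bar V_j$ for all $j$, we have $\mathcal L(h,U)\ge I_*$.*

*(c) On $(r,\infty)$, the function $q=2\|V'\|^2$ is nonincreasing. The function $P$ is odd, concave on $[0,r]$, nonincreasing on $[r,\infty)$, and nonnegative on $[0,\infty)$.*

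*Proof.* (a) On $[0,w]$, truncate all the functions to $[0,1]$ and rearrange them increasingly. This preserves the constraints and does not increase any term of the energy. Uniqueness then gives the range and the monotonicity. The remaining claims are the Euler–Lagrange equations, with the natural condition $V'(w)=0$.

(b) For all $w'>r$, we have both $M(w')\le I_*w'$ and $M(w')\le\int_0^{w'}\mathcal L(H,V)$. Both are equalities at $w'=w$. Comparing derivatives there gives
$$I_*=\psi_0+\sum_jc_jd_j^2 .\tag{3}$$
Under the stated conditions $(h-U_j)^2\ge d_j^2$, which proves (b).

(c) By (3), $q=2\sum_jc_jd_j^2\sinh^2\kappa_j(w-t)$ on $(r,w)$, and $q=0$ beyond $w$. Also $q$ is even and $\int_0^wq=0$, so $P$ is odd.

On $(0,r)$, $H$ minimizes $\mathcal L$ pointwise. Eliminating it gives $\mathcal L=\|V'\|^2+\langle V,KV\rangle$ for a positive semidefinite self-adjoint $K$. Thus $V''=KV$ and $V(0)=0$. In an orthonormal eigenbasis, a coordinate with eigenvalue $\zeta^2$ and initial slope $v$ contributes $v^2\cosh2\zeta t$ to $\mathcal L$. So $q$ is nondecreasing on $(0,r)$, and $P$ is concave there. Nonnegativity follows from $P(0)=0\le P(r)$. ∎

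#### Step 3: A profile for islands

Fix $\rho\ge r$, which will be the inradius of an island. On $[-\rho,\infty)$, define
$$D(t)=\bar V-V(t+2\rho),\qquad U^\rho=V+D,$$
$$q_\rho=\mathcal L(H,U^\rho)-I_*,\qquad P_\rho(t)=\int_t^\infty q_\rho .$$
Monotonicity gives $|U_j^\rho|\le\bar V_j$, and $U^\rho=\bar V$ on $[w,\infty)$. By Lemma 1(b), $P_\rho\ge0$ on $[r,\infty)$.

**Lemma 2.** *We have $\int_{-\rho}^\infty P_\rho\le0$. Moreover, whenever $0\le\alpha\le r$, $\alpha\le s\le\rho$ and $t\ge\alpha$,*
$$2P_\rho(-s)\le P_\rho(-\alpha)+P_\rho(\alpha)\le2P_\rho(t).\tag{4}$$

*Proof.* The function $D$ vanishes for $t\ge w-2\rho$. On the possibly empty interval $\mathcal I=(-\rho,w-2\rho)$,
$$D_j=d_j\big(\cosh\kappa_j(w-t-2\rho)-1\big).$$
Hence $\kappa_j^2D_j^2\le D_j'^2$ and $D_j'^2+\kappa_j^2D_j^2=2D_jD_j''$.

*Two comparisons.* Fix $j$, and write $\kappa=\kappa_j$ and $W=V_j'$. The function $W$ is even, nonnegative, and zero at $\pm w$. In distributions on $(-w,w)$,
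$$W''-\kappa^2W=-\kappa^2H'\le0,$$
with equality on $(r,w)$.

The function $W(t)-W(t+2\rho)$ satisfies the same inequality on $\mathcal I$, and is nonnegative at both ends. The maximum principle gives
$$V_j'+D_j'\ge0 .\tag{5}$$

Next put $y(t)=\sinh\kappa(w+t)$. The Wronskian $W'y-Wy'$ is nonincreasing and vanishes at $-w$, so $W/y$ is nonincreasing. On $\mathcal I$, if $d_j>0$,
$$(\log yD_j)'=\kappa\coth\kappa(w+t)-\kappa\coth\tfrac{\kappa(w-t-2\rho)}2\le0,$$
because $w+3t+2\rho\ge w-\rho>0$. Therefore
$$(V_j'D_j)'\le0 .\tag{6}$$

*The change in energy.* Put $\eta(t)=q(t+2\rho)=2\|D'(t)\|^2$. This function is nonnegative and nonincreasing on $(-\rho,\infty)$. The equation for $V$ gives
$$q_\rho-q=\sum_j\frac{c_j}{\kappa_j^2}\big[2(V_j'D_j)'+D_j'^2+\kappa_j^2D_j^2\big]=2\langle V'+D',D\rangle'-\eta .$$
Let $\delta=P_\rho-P$. The first expression and (6) give $q_\rho-q\le\eta$, and so
$$\delta(t_1)-\delta(t_2)\le\int_{t_1}^{t_2}\eta\qquad(t_1\le t_2).\tag{7}$$
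The second expression and (5) give
$$\delta(t)\le-P(t+2\rho)\le0 .\tag{8}$$
Thus $\int_{-\rho}^\infty P_\rho\le\int_{-\rho}^\rho P=0$.

*Proof of (4).* We claim that $\int_{-s}^0\eta\le P(s)$ for $0\le s\le\rho$. For $s\ge r$, the left side is $P(2\rho-s)-P(2\rho)\le P(s)$. On $[0,r]$, the left side is convex in $s$ and the right side is concave, and the inequality holds at both ends. This proves the claim.

Since $\eta$ is nonincreasing, it follows that
$$\int_{-s}^{-\alpha}\eta+\int_{-s}^\alpha\eta\le2P(s)\qquad(0\le\alpha\le s\le\rho).\tag{9}$$
Because $P$ is odd, the middle expression in (4) equals $\delta(-\alpha)+\delta(\alpha)$. By (7) and (9),
$$2\delta(-s)-\delta(-\alpha)-\delta(\alpha)\le2P(s),$$
which is the left inequality.

For $t\ge r$, the right inequality follows from (8) and $P_\rho(t)\ge0$. For $\alpha\le t\le r$,
$$\delta(-\alpha)+\delta(\alpha)-2\delta(t)\le\int_{-\alpha}^t\eta+\int_\alpha^t\eta\le\int_{-t}^\alpha\eta+\int_{-t}^{-\alpha}\eta\le2P(t).$$
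The middle step translates each interval to the left. ∎

#### Step 4: One connected boundary band

Let $S\subset\mathbb R^2$ be a bounded open set whose boundary consists of finitely many disjoint simple polygons, with $S$ on exactly one side of each. Let $u$ be the signed distance to $\partial S$, negative in $S$. Call $S$ *admissible* if every component of $\mathbb R^2\setminus\partial S$ contains a point with $|u|>r$. Its *band* is $\{|u|<r\}$.

**Lemma 3.** *Let $S$ be nonempty and admissible with connected band, and let $\rho=-\min u$. Then*
$$\int_{\mathbb R^2}\big[\mathcal L(H\circ u,U^\rho\circ u)-I_*\big]\le0 .$$

*Proof.* Let $m(t)$ be the length of $\{u=t\}$. Since $|\nabla u|=1$ a.e., the integral equals $\int_{-\rho}^\infty q_\rho m$.

Let $\chi(t)$ be the number of components of $\{u\le t\}$ minus its number of holes. The Fiala–Hartman inequality states that $m$ has locally bounded variation, with
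$$dm\le2\pi\chi\,dt\ \text{ on }t>0,\qquad dm\ge2\pi\chi\,dt\ \text{ on }-\rho<t<0 .\tag{10}$$
For polygons it follows directly from the Gauss–Bonnet formula. Apart from finitely many levels, $\{u=t\}$ is a union of disjoint simple closed curves made of segments and circular arcs. As $|t|$ grows, a corner of turning angle $\theta$ removes length at rate $2\tan(\theta/2)\ge\theta$. Collisions between curves can only remove more length.

*Topology of the level sets.* Suppose $S$ has $k$ components and $l$ holes. The band is connected, so $\{u<r\}$ and $\{u>-r\}$ are connected.

As $t$ rises from $0$, the components of $\{u\le t\}$ therefore merge into one, at times $\beta_1,\dots,\beta_{k-1}\in(0,r)$. No new component appears. By admissibility, there are at least $l$ holes throughout $(0,r)$.

As $t$ falls from $0$, the number of holes likewise drops to zero, at times $-\alpha_1,\dots,-\alpha_l\in(-r,0)$. There are at least $k$ components throughout $(-r,0)$, and at least one throughout $(-\rho,-r]$.

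So (10) remains true with $\chi$ replaced by
$$\bar\chi=1+\sum_i\mathbb 1_{(-r,\beta_i)}-\sum_i\mathbb 1_{(-\alpha_i,r)} .$$

For $|t|<r$, each component just counted contains a disc of radius $t+r$, and each hole just counted contains a disc of radius $r-t$. For every $t>-\rho$, one of the components contains a disc of radius $t+\rho$. The outer boundaries of these components and holes are distinct curves in $\{u=t\}$. Hence, for a.e. $t$,
$$\frac{m(t)}{2\pi}\ge(t+\rho)+\sum_i(t+r)\mathbb 1_{(-r,\beta_i)}(t)+\sum_i(r-t)\mathbb 1_{(-\alpha_i,r)}(t).\tag{11}$$

*Splitting the profile.* Define
$$\Pi(t)=\max_{[-\rho,t]}P_\rho\quad(t\le0),\qquad\Pi(t)=\min_{[t,\infty)}P_\rho\quad(t\ge0).$$
By (4) with $\alpha=0$, both definitions give $\Pi(0)=P_\rho(0)$. So $\Pi$ is Lipschitz, nondecreasing, and zero on $[r,\infty)$. Inequality (4) also gives
$$2\Pi(-\alpha)\le P_\rho(-\alpha)+P_\rho(\alpha)\le2\Pi(\alpha)\qquad(0\le\alpha\le r).\tag{12}$$
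The remainder $Z=P_\rho-\Pi$ satisfies $tZ(t)\ge0$. It vanishes at $-\rho$, at $0$, and for large $t$. Integration by parts gives
$$\int q_\rho m=-\int\Pi'm+\int Z\,dm .$$
Bound the first term using (11), and the second using (10) with $\bar\chi$. A further integration by parts in each term yields
$$\begin{aligned}\frac1{2\pi}\int q_\rho m\le\int_{-\rho}^\infty P_\rho&+\sum_i\Big[\int_{-r}^{\beta_i}P_\rho-(r+\beta_i)\Pi(\beta_i)\Big]\\&+\sum_i\Big[(r+\alpha_i)\Pi(-\alpha_i)-\int_{-\alpha_i}^rP_\rho\Big].\end{aligned}$$
The first integral is nonpositive by Lemma 2.

For the first sum, (12) gives $\int_{-\beta}^\beta P_\rho\le2\beta\,\Pi(\beta)$, and $P_\rho\le\Pi(\beta)$ on $[-r,-\beta]$. For the second sum, (12) gives $\int_{-\alpha}^\alpha P_\rho\ge2\alpha\,\Pi(-\alpha)$, and $P_\rho\ge\Pi(-\alpha)$ on $[\alpha,r]$. So every bracket is nonpositive. ∎

#### Step 5: Gluing the bands

**Lemma 4.** *For every admissible $S$, there is a Lipschitz $U$, equal to $\bar V$ outside a compact set, with $|U_j|\le\bar V_j$ and $\int_{\mathbb R^2}[\mathcal L(H\circ u,U)-I_*]\le0$.*

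*Proof.* We induct on the number of components of the band. For $S=\emptyset$, read $H\circ u$ as $1$ and take $U=\bar V$.

For a band component $\mathcal B$, let $O$ be the unbounded component of $\mathbb R^2\setminus\mathcal B$, and let $F=\mathbb R^2\setminus O$. Choose $\mathcal B$ with $F$ minimal under inclusion. Then all other band components lie in $O$.

The closed connected sets $O$ and $\bar F$ cover the plane. By unicoherence of the plane, their intersection $\partial F$ is connected. Since $|u|=r$ on $\partial F$, we have $u=\epsilon r$ there for a single sign $\epsilon$.

Let $S_1=\{x\in F:\epsilon u(x)<0\}$. Let $S_2=S\setminus F$ if $\epsilon=1$, and $S_2=S\cup F$ if $\epsilon=-1$. Then $\partial S_1$ consists of the polygons in $\mathcal B$, and $\partial S_2$ consists of the others. Both sets are admissible, because deleting polygons only enlarges components and distances. The band of $S_1$ is $\mathcal B$.

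Let $u_1,u_2$ be their signed distances, and let $\rho=-\min u_1$. Put
$$(h_1,U^{(1)})=\epsilon\,(H\circ u_1,\ U^\rho\circ u_1),\qquad h_2=H\circ u_2,$$
and take $U^{(2)}$ from the induction hypothesis. By Lemma 3 and induction, both pairs satisfy $\int(\mathcal L-I_*)\le0$.

On $F$, we have $h_1=H\circ u$ and $h_2=\epsilon$. On $O$, we have $h_1=\epsilon$ and $h_2=H\circ u$. So one of $h_1\wedge h_2$ and $h_1\vee h_2$ is $H\circ u$, and the other is the constant $\epsilon$.

With coordinatewise minima and maxima, almost everywhere
$$\mathcal L(h_1\wedge h_2,U^{(1)}\wedge U^{(2)})+\mathcal L(h_1\vee h_2,U^{(1)}\vee U^{(2)})\le\mathcal L(h_1,U^{(1)})+\mathcal L(h_2,U^{(2)}).$$
Indeed, squares and gradients are merely permuted, and sorting can only increase the sum of the products $hU_j$. The pair with $h\equiv\epsilon$ has $\mathcal L\ge I_*$ by Lemma 1(b). The other pair therefore has the required properties. ∎

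#### Step 6: Return to the torus

Choose $\varepsilon>0$ with $\operatorname{dist}(E_+,E_-)\ge2r+3\varepsilon$, and let $\Omega_n=[0,n\ell]^2$. Take a polygonal $S$ lying between the $(r+\varepsilon)$- and $(r+2\varepsilon)$-neighborhoods of $E_-\cap\Omega_n$. Then $u<-r$ on $E_-\cap\Omega_n$. Also $u>r$ on $E_+$ and outside the $(2r+3\varepsilon)$-neighborhood of $\Omega_n$.

If a component of $\mathbb R^2\setminus\partial S$ has no point with $|u|>r$, switch its side. This deletes polygons and preserves the inequalities above. After finitely many switches, $S$ is admissible.

Apply Lemma 4, and put $h=H\circ u$. We have $\mathcal L\ge0$ everywhere, and $\mathcal L\ge I_*$ outside that neighborhood of $\Omega_n$. Hence
$$\int_{\Omega_n}\mathcal L(h,U)\le I_*(n\ell+4r+6\varepsilon)^2 .$$

Translate the $n^2$ period cells of $\Omega_n$ onto $\Omega_1$, and average $(h,U)$ over them. The average of $h$ is $\pm1$ on $E_\pm\cap\Omega_1$ and is bounded by $1$. By convexity, the averaged pair has mean energy at most $I_*+O(1/n)$. By telescoping, the traces of the averaged $U_j$ on opposite sides of $\Omega_1$ differ by at most $2/n$.

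A weak limit in $L^2\times H^1$ is therefore periodic, satisfies the constraints, and has mean energy at most $I_*$. This proves Proposition 3 and Theorem 1. ∎

### A.2 Proof of Theorem 2

*Lower bound.* For $|\theta|\le G$, let $g(a,\cdot)=\theta h_a$. This satisfies Assumption 1, and $\mathrm{ATE}=2\theta|\mathbb T|$.

Given the past and $A_n$, day $n$ is a Gaussian shift experiment with Fisher information $|\mathbb T|\mathcal E(h_{A_n})\le|\mathbb T|I_*$. The design does not involve $\theta$, so the total information is at most $N|\mathbb T|I_*$.

The prior $G^{-1}\cos^2(\pi\theta/2G)$ has information $\pi^2/G^2$. By the van Trees inequality (Gill & Levit, 1995), the Bayes risk for $\theta$ is at least $(N|\mathbb T|I_*+\pi^2/G^2)^{-1}$. Multiplying by $4|\mathbb T|^2$ gives the bound.

*Upper bound.* Consider the Hilbert space of functions with $h(t+2w)=-h(t)$ and squared norm $\mathcal E$. Let $\mathcal Z$ be the subspace that vanishes a.e. on the exposed intervals. The minimizer $h_w$ in (1) lies in $\mathcal Z^\perp$.

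Let $\omega$ be smooth, antiperiodic and supported inside those intervals. The inner product of $\Sigma\omega$ with $h$ is the mean of $\omega h$. So the functions $\Sigma\omega$ have orthogonal complement $\mathcal Z$, and are dense in $\mathcal Z^\perp$. Approximating $h_w/I_w$ and normalizing gives, for any $\varepsilon>0$, a weight with
$$\operatorname{mean}(\omega h_w)=1,\qquad\operatorname{mean}(\omega\,\Sigma\omega)\le(1+\varepsilon)/I_w .$$
The estimator in Algorithm 1 then has variance at most $4(1+\varepsilon)|\mathbb T|/(NI_w)$.

The parts of $\omega$ on the treated and control intervals are smooth, with means $\tfrac12$ and $-\tfrac12$. Their averages over the $N$ shifts are Riemann sums with uniform error $O(1/N)$. By Assumption 1, the squared bias is $O(N^{-2})$, uniformly in $g$. This proves the upper bound.

Finally, fix $w>r$. As $\ell\to\infty$, we can choose $w'\ge w$ with $w'\to w$ and $\ell/4w'$ an integer. Rescaling gives $I_{w'}\ge(w/w')^2I_w$. Taking the supremum over $w$ proves the limit. ∎

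### A.3 Proof of Corollary 1

By the hypotheses, the Cauchy–Schwarz inequality and Theorem 1,
$$2|\mathbb T|=\mathbb E\int\omega h_A\le\Big(\mathbb E\int\omega\,\Sigma\omega\Big)^{1/2}\big(|\mathbb T|I_*\big)^{1/2}.\qquad∎$$

### A.4 Proofs of Propositions 1 and 2

*Proposition 1.* Here $\mathcal E(h)$ is the minimum over $U$ of the mean of $U'^2+\kappa^2U^2+\sigma^{-2}(h-U)^2$. On $(0,r)$, the minimizer has $h=U\propto\sinh\kappa t$. On $(r,w)$, it has $U=1-\nu^2-c\cosh k(w-t)$. Matching $U'/U$ at $r$ gives
$$c=\frac{1-\nu^2}{\cosh k(w-r)+(k/\kappa)\tanh(\kappa r)\sinh k(w-r)} .$$
Integration by parts gives $wI_w=\sigma^{-2}\int_r^w(1-U)$, which is the stated formula. For $\kappa=0$, $U$ is linear on $(0,r)$. For $\sigma=0$, the minimizer is $h=\sinh\kappa t/\sinh\kappa r$ on $(0,r)$.

Now $\psi_0=(1-\nu^2)\kappa^2$, and $w(I_w-\psi_0)$ is nondecreasing in $w$. So $I_*=\psi_0$ exactly when its limit as $w\to\infty$ is nonpositive. This is the stated criterion.

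*Proposition 2.* Let $m(x,y)$ count the clusters that meet both $B(x,r)$ and $B(y,r)$ in positive area. Independence of the coins gives, as in Yang et al. (2024),
$$\mathbb E[\omega(x)\omega(y)]=2^{m(x,y)+1}\mathbb 1\{m(x,y)>0\}\ge4\cdot\mathbb 1\{|x-y|<2r\}.$$
The covariance kernel is the periodization of the positive function $K_0(\kappa|x|)/2\pi$, where $K_0$ is the modified Bessel function. Hence
$$\frac1{|\mathbb T|}\,\mathbb E\int\omega\,\Sigma\omega\ge4\int_0^{2r}sK_0(\kappa s)\,ds\sim8r^2\log\frac1{\kappa r}.$$
On the other hand, $4/I_*\le4r^2$ by Proposition 1. ∎

### A.5 Proof of Theorem 3

Put $b=1/(\lambda+3)$ and $s_i=2a_i-1$. Let $h_i^0=s_i$ if $i$ is exposed, and $h_i^0=bs_i$ otherwise. Note that $J\ge\lambda$ exactly when $\lambda\le\lambda_*=\sqrt3-1$.

*Upper bound.* The global design has variance $4R/(N\lambda)$. For stripes, let $\omega_i=s_i\mathbb 1\{i\text{ exposed}\}$. Direct calculation gives $Qh^0=3J\omega$, so $\omega^\top Q^{-1}\omega=R/(9J)$. In six days, each region is exposed once to each treatment. Hence $(6/N)\sum_t\omega_t^\top Y_t$ is unbiased, with variance $4R/(NJ)$.

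*Lower bound.* We use the argument of A.2 with $G\to\infty$. It suffices to construct a vector $h(a)$ such that:

- $h_i$ depends only on the treatments of $i$ and its neighbors;
- $|h_i|\le1$, and $h_i=s_i$ at exposed regions;
- $h^\top Qh\le R\max\{\lambda,J\}$ for every $a$.

Since $|h_i|\le1$, a rule for $\lambda_*$ also works for larger $\lambda$. So assume $\lambda\le\lambda_*$. Then $0.2679<b<1/3$ and $\gamma:=\lambda(1+b)/3<0.3095$.

For an unexposed region $i$, let $k_i$ count its oppositely treated neighbors and $j_i$ its exposed neighbors. Then
$$p_i:=s_i(Qh^0)_i=(k_i-2)b-\tfrac12(j_i-2)(1-b).$$
At unexposed regions set $h_i=h_i^0+\gamma s_id_i$, where $d_i$ depends only on $k_i$. With sums over unexposed regions,
$$h^\top Qh\le h^{0\top}Qh^0+\gamma\sum_i\big(2d_ip_i+\gamma\|Q\|d_i^2\big).\tag{13}$$

*Hexagonal grid.* Here $\|L\|\le9$, so $\gamma\|Q\|\le1.62$. Take $d=\frac14$ if $k=1$, $d=-1$ if $k\ge5$, and $d=0$ otherwise.

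There are $2R$ triangles of mutually adjacent regions. Give each the value $\frac\lambda3\sum(h_i^0)^2+\frac12\sum(h_i^0-h_{i'}^0)^2$, with sums over its vertices and edges. Half the total is $h^{0\top}Qh^0$. The value is:

- $J-\gamma(1+b)$ if the triangle contains both treatments;
- $J+\gamma b$ if it has exactly one exposed vertex;
- $J+\gamma$ if it has exactly two;
- at most $\lambda\le J$ otherwise.

In the ring of six neighbors around $i$, let $x_i$ count the maximal runs of opposite neighbors, with $x_i=0$ if $k_i=6$. Let $y_i$ count the runs of exposed neighbors. The first three kinds of triangle number $\sum x_i$, $\sum y_i$ and $\sum(j_i-y_i)$. Counting the first kind at its minority vertex also gives $\sum(k_i-x_i)$, so $\sum(k_i-2x_i)=0$.

By (13), $h^\top Qh-JR\le\gamma\sum_iC_i$, where
$$C=\tfrac12\big[j-(1-b)y-(1+b)x\big]+0.3(k-2x)+2dp+1.62d^2 .$$
An exposed neighbor cannot be adjacent to an opposite one. This leaves the following cases.

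| Case | Constraint | Upper bound on $C$ |
|---|---|---|
| $k=1$ | $j\le3$ | $0.302-(1+b)/4$ |
| $k=2,\ x=1$ | $j\le2$ | $0$ |
| $k=3,\ x=1$ | $j\le1$ | $-0.2$ |
| $k=4,\ x=1$ | $j=0$ | $0.1-b/2$ |
| $k=5$ | $j=0$ | $0.02-4.5b$ |
| $k=6$ | $j=0$ | $1.42-6b$ |
| $x\ge2$ | $j\le1,\ 2\le k\le4$ | $-1$ |

Every bound is nonpositive.

*Square grid.* Here $\|L\|\le8$, so $\gamma\|Q\|\le1.47$. Take $d=\frac13$ if $k=1$, $d=-\frac13$ if $k=4$, and $d=0$ otherwise.

Give each of the $2R$ edges the value $\frac\lambda2[(h_i^0)^2+(h_{i'}^0)^2]+(h_i^0-h_{i'}^0)^2$. Half the total is again $h^{0\top}Qh^0$. With zero, one or two exposed ends, the value is at most $J-\gamma(1+b)$, $J+\gamma(1+b)/2$ or $J$, respectively. So $h^\top Qh-JR\le\gamma\sum_iC_i$, where
$$C=\tfrac12(1+b)(j-2)+2dp+1.47d^2 .$$

Call a region with $j=3$ a *tip*. The two side neighbors of a tip are exposed, which forces its opposite neighbor to have $k\ge3$. Applying this to two tips with the same opposite neighbor forces $k=4$ there.

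Transfer $(1+b)/3$ from each tip to its opposite neighbor. Afterwards the charges satisfy the following bounds.

| Case | Upper bound |
|---|---|
| tip | $0.164-(1+b)/6$ |
| $k=1,\ j\le2$ | $0.164-2b/3$ |
| $k=2$ | $0$ |
| $k=3$ | $-(1+b)/6$ |
| $k=4$ | $0.164-(1+b)/3$ |

Again every bound is nonpositive. ∎

## B. Discussion and Future Works

The results have three limitations.

First, Assumption 2 describes rough fields. It excludes the exponential covariance and smoother Matérn models, and we do not claim that stripes remain exactly optimal for them.

Second, the lower bound of Theorem 2 uses the freedom that Assumption 1 leaves at unexposed locations. If every outcome is known to depend only on treatments within distance $r$, Corollary 1 still covers all exposure-weighted unbiased estimators. Under that stronger assumption, we have proved optimality against all estimators only in the setting of Theorem 3.

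Third, Lemma 3 relies on planar topology. Experiments with carryover across days would require a three-dimensional counterpart.
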